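# Random Incremental Approach to Penalized Problems: $\tilde O(m+\sqrt n/\epsilon)$ Subgradients for Sums of Convex Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an average of $m$ convex functions on $\mathbb R^n$, such as the Huber penalty reformulation of a problem with $m$ linear inequalities. The functions need not be smooth or share a minimizer, and each is accessed only through values and subgradients. Suppose they are $M$-Lipschitz and a minimizer lies within a known distance $R$ of the initial point. We give a random incremental method that reaches expected accuracy $\epsilon$ with an expected number of $\tilde O(m+\sqrt n\,MR/\epsilon)$ component evaluations. When a $\mu$-strongly convex, $L$-smooth term is added, the count is $\tilde O(m+L/\mu+M\sqrt{n/(\mu\epsilon)})$. Known accelerated methods have $\sqrt m$ in place of $\sqrt n$ and require proximal steps. In particular, for $n\le m$, accuracy $MR\sqrt n/m$ is reached in $O(\ln^2m)$ passes. We prove that, up to logarithmic factors, no randomized method does better in polylogarithmically many passes, provided $n$ exceeds a suitable power of $\ln m$.

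## 1. Introduction

This paper is concerned with the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where the functions $f_i$ are convex, possibly nonsmooth, and $m$ is large. Such problems arise when many constraints are moved into the objective by a penalty. They also include support vector machines and robust regression.

Our starting point is the work of Nedić and Tatarenko [19], who penalize linear inequalities with one-sided Huber functions and sample one inequality per iteration. Up to logarithms, their rates are $1/\sqrt k$ for convex and $1/k$ for strongly convex objectives. The same orders appear in [12], and the order $1/\sqrt k$ in the recent treatment of nonsmooth objectives in [8]. The work [19] closes by asking about accelerated incremental methods for the penalized problem and about other constraint structures.

To describe what is known, let the $f_i$ be $1$-Lipschitz, with a minimizer in the unit ball. The random incremental subgradient method [18] uses $O(\epsilon^{-2})$ component evaluations. Cutting-plane methods [21] use $O(mn\ln(1/\epsilon))$. If proximal steps on the components are available, accelerated variance reduction uses $\tilde O(m+\sqrt m/\epsilon)$ steps [2, 23, 24]. Accelerated penalty methods were developed in [14, 15].

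The factor $\sqrt m$ is optimal when the dimension is much larger than $m$ [24]. Problems with many constraints lie in the opposite regime, $m\gg n$. There, improvements are known under additional structure. Leverage-score sampling replaces $\sqrt m$ by $\sqrt n$ for least squares and for linear models whose losses have second derivatives bounded above and away from zero [1]. This excludes the Huber and hinge losses. Interior-point methods solve explicitly given linear programs and $\ell_1$-regression problems in time $\tilde O(mn+n^{2.5})$ [6].

In contrast, we need no such structure. We show that
$$\tilde O\big(m+\sqrt n/\epsilon\big)$$
subgradient evaluations suffice in expectation for arbitrary convex $1$-Lipschitz components (Proposition 1). For example, if $m=n^2$ and $\epsilon=n^{-3/2}$, the count is $\tilde O(n^2)$. The subgradient and cutting-plane bounds give $n^3$, and the proximal bound gives $n^{2.5}$. To our knowledge, the result is new even if computation between evaluations is free. We also treat strongly convex problems (Proposition 2) and convex set constraints with a finite but unknown exact-penalty threshold (Corollary 1). A lower bound (Proposition 3) matches our result for polylogarithmically many passes. We do not claim optimality for larger budgets.

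The method combines two devices. First, we change each stepsize of a momentum method by at most $0.1\%$, depending on the current state. The total effect of the sampling noise is then bounded by an entropy, which is proportional to $n$ and only logarithmic in the number of steps. Second, because the changes are small, the same stepsizes serve as weights for improving a table of affine minorants of the $f_i$. This gives variance reduction without any continuity of the subgradients.

Several ingredients come from earlier work. We evaluate subgradients at an averaged point as in [22] and use a Poisson clock as in [11]. Exact compensation of sampling noise is the principle of piecewise deterministic samplers [4, 5]. Related Gaussian-preserving updates occur in online discrepancy theory [3, 16]. The proof of Lemma 4 follows the pattern of Jarzynski's identity [13]. Tables of gradients and of lower models appear in [10, 17], and accuracy certificates in [20]. The lower bound adapts the hidden chains of [7, 24].

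Section 2 states the assumption and its connection with penalties. Section 3 constructs the stepsize correction. Section 4 presents and analyzes the method. Section 5 gives the lower bound, and Section 6 concludes.

## 2. Problem Formulation and its Penalty-based Instances

Each $f_i:\mathbb R^n\to\mathbb R$ is convex. An *oracle call* at $(i,x)$ returns $f_i(x)$ and a subgradient $\tilde\nabla f_i(x)$, chosen measurably in $x$. We write $\tilde\nabla F=\frac1m\sum_i\tilde\nabla f_i$ and $[m]=\{1,\dots,m\}$. Norms are Euclidean. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

**Assumption 1.** The function $F$ has a minimizer $x^*$, with value $F^*$. There are $M>0$, $L\ge0$ and vectors $g_i^*$ such that, for all $i\in[m]$ and $d\in\mathbb R^n$,
$$f_i(x^*+d)\le f_i(x^*)+\langle g_i^*,d\rangle+M\|d\|+\tfrac L2\|d\|^2 .$$
The method is given $M$, $L$, a point $x_0$ and a positive number $R\ge\|x_0-x^*\|$.

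The inequality holds with $L=0$ for $M$-Lipschitz functions. It also holds for the sum of an $M$-Lipschitz function and a function with $L$-Lipschitz gradient.

The penalized problem of [19] is (1) with
$$f_i(x)=f(x)+\gamma\,h_\delta(x;a_i,b_i).$$
Here $h_\delta$ is the one-sided Huber penalty for $\langle a_i,x\rangle\le b_i$. It is convex and $1$-Lipschitz, and $h_0$ is the distance to the halfspace. As in [19], let $f$ be convex with bounded level sets and $\|\tilde\nabla f(x)\|\le M_1\|x\|+M_2$. Then the inequality holds with $g_i^*=0$, $L=M_1$ and $M=M_1\|x^*\|+M_2+\gamma$. This is true for every $\gamma>0$ and $\delta\ge0$, even if the linear system is infeasible.

Throughout, let $G=4M+2LR$, and define
$$\ell_{i,x}(y)=f_i(x)+\langle\tilde\nabla f_i(x),y-x\rangle,\qquad D_i(x)=f_i(x^*)-\ell_{i,x}(x^*)\ge0 .$$
With $D=\frac1m\sum_iD_i$, we have
$$\langle\tilde\nabla F(x),x-x^*\rangle=F(x)-F^*+D(x).\tag{2}$$

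**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) If an affine function $\ell\le f_i$ has slope $s$, then $\|s-g_i^*\|\le M+\sqrt{2L(f_i(x^*)-\ell(x^*))}$.*

*(b) $F(x)-F^*\le2M\|x-x^*\|+\frac L2\|x-x^*\|^2$ for all $x$.*

*(c) $\|\tilde\nabla F(x_0)\|\le G$ and $D(x_0)\le GR$.*

*Proof.* For (a), use $\ell(x^*+d)\le f_i(x^*+d)$ with $d$ of length $h$ along $s-g_i^*$. This gives $\|s-g_i^*\|-M\le(f_i(x^*)-\ell(x^*))/h+Lh/2$. Now take the infimum over $h>0$.

For (b), average the inequalities of Assumption 1. Since $F\ge F^*$, letting $d\to0$ shows that $\|\frac1m\sum_ig_i^*\|\le M$, and the bound follows.

For (c), let $y$ be at distance $R$ from $x_0$ along $\tilde\nabla F(x_0)$. By (b), $R\|\tilde\nabla F(x_0)\|\le F(y)-F^*\le GR$. The second bound follows from (2). ∎

## 3. State-dependent Stepsize Correction

Fix $\theta=10^{-3}$, and let $\varphi$ be the standard normal density. For $\tau\ge2$, let $\chi$ be the odd function with
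$$\chi'(u)=\min\big\{1,\ \max\{0,\ 2-|u|/\tau\}\big\}.$$
Thus $\chi(u)=u$ on $[-\tau,\tau]$, $|\chi|\le3\tau/2$, and $\chi'$ is $1/\tau$-Lipschitz. For $u\ge0$, the difference $u-\chi(u)$ is a shifted one-sided Huber function.

For $0<c\le\theta/(4\tau)$, define two positive probability densities,
$$q_c^-(u)=Z_c^{-1}\varphi(u)\,e^{c(u-\chi(u))},\qquad q_c^+(u)=\varphi(u)\,(1-c\chi(u)),$$
where $Z_c$ is the normalizing constant. Let $\Phi_c$ be the increasing map that transports $q_c^-$ to $q_c^+$, and define the *correction factor* $\lambda$ by
$$\int_{-\infty}^{\Phi_c(u)}q_c^+=\int_{-\infty}^uq_c^-,\qquad \lambda(c,u)=\frac{u-\Phi_c(u)}c .\tag{3}$$
Evaluating $\lambda$ amounts to solving one monotone scalar equation that involves no oracle calls. We assume that this is done exactly.

**Lemma 2.** *For $\tau\ge2$, $0<c\le\theta/(4\tau)$ and all $u\in\mathbb R$,*
$$|\lambda(c,u)-1|\le\theta,\qquad \ln Z_c\le e^{-\tau^2/2}.$$

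The proof is in Appendix A.

## 4. Accelerated Random Incremental Algorithm

The method keeps a *table* of affine functions $\ell_i\le f_i$, initially $\ell_i=\ell_{i,x_0}$. Let $s_i$ be the slope of $\ell_i$ and $\bar s=\frac1m\sum_is_i$. The method runs in epochs, and the table is fixed during each epoch.

An epoch receives the table, a center $\bar x$ and two numbers $A,r>0$. It sets
$$\kappa=\frac{23\sqrt n\,MA}{\theta r},\qquad K=18m\ln(8m)+\frac{8LA}\theta+2\kappa\ln(2+\kappa),\tag{4}$$
$$T=K+1,\qquad \alpha=\frac AK,\qquad \sigma=\frac r{\sqrt{n\ln T}},\qquad \tau=\sqrt{2\ln T}.$$
The function $K/\ln(1+K)$ is increasing, and $1+2\kappa\ln(2+\kappa)\le(2+\kappa)^2$. Hence $K\ge\kappa\ln T$, and therefore
$$\ln T\ge2,\qquad 8\alpha L\le\theta,\qquad \frac{4\alpha M}\sigma\le\frac\theta{4\tau}.\tag{5}$$

The epoch generates $(x_t,z_t)$ for $t\in[1,T]$ as follows.

**Initialization.** Draw $x_1$ and $z_1$ independently from $N(\bar x,\sigma^2I)$. Iterations occur at the points $t_1<t_2<\cdots$ of a rate-one Poisson process on $[1,T]$.

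**Between iterations.** The state follows $\dot x=\frac2t(z-x)$ and $\dot z=-\alpha\bar s$. The passage from time $t$ to time $t'$ has the closed form
$$x\leftarrow\frac{t^2x+(t'^2-t^2)z-\frac\alpha3(t'-t)^2(2t'+t)\,\bar s}{t'^2},\qquad z\leftarrow z-\alpha(t'-t)\bar s .$$

**Iteration.** Draw $i\in[m]$ uniformly, make one oracle call, and update
$$z\leftarrow z-\alpha\lambda_i\,g_i,\qquad g_i=\tilde\nabla f_i(x)-s_i .\tag{6}$$
To define $\lambda_i$, let $I(x)=\{i:0<\|g_i\|\le4M\}$. For $i\notin I(x)$, set $\lambda_i=1$. For $i\in I(x)$, set
$$c_i=\frac{\alpha\|g_i\|}\sigma,\qquad u_i=\frac{\langle g_i,z-x\rangle}{\sigma\|g_i\|},\qquad \lambda_i=\lambda(c_i,u_i).$$
By (5), Lemma 2 applies. In this case, step (6) replaces $u_i$ by $\Phi_{c_i}(u_i)$ and leaves the part of $z$ orthogonal to $g_i$ unchanged.

**End of the epoch.** Let $i_k$ and $\lambda^{(k)}$ be the index and the factor used at time $t_k$. Put $N_i=\frac mK\sum_{k:i_k=i}\lambda^{(k)}$. If $N_i\in[\frac12,2]$ for all $i$, set
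$$\ell_i^+=\Big(1-\frac{N_i}2\Big)\ell_i+\frac m{2K}\sum_{k:\,i_k=i}\lambda^{(k)}\,\ell_{i,x_{t_k}} .\tag{7}$$
Otherwise, set $\ell_i^+=\ell_i$ for all $i$. Return $x_T$ and the new table.

Since (7) is a convex combination, $\ell_i^+\le f_i$. An epoch makes $K$ oracle calls in expectation. Apart from the call, an iteration needs $O(n)$ arithmetic operations and one evaluation of $\lambda$. The sums in (7) are accumulated as the epoch runs, so $O(m)$ vectors are stored.

### 4.1. Preliminary results

In this subsection, Assumption 1 holds and the input of the epoch is fixed. Put $e_i=f_i(x^*)-\ell_i(x^*)\ge0$ and $\bar e=\frac1m\sum_ie_i$. We measure the quality of the table by
$$\Psi=A\bar e+A^2\|\bar s\|^2 .$$

A convex function with a quadratic upper bound has subgradients of at most linear growth. Hence $\sup_t(\|x_t\|+\|z_t\|)\le C^{N+1}(1+\|x_1\|+\|z_1\|)$, where $N$ is the Poisson number of iterations and $C$ is deterministic. All expectations below are therefore finite. We also use the compensation formula: the expected sum of a quantity over the iterations equals the expected time integral of its average over $i$.

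The first lemma isolates the effect of sampling in the function
$$Q(x,z)=\frac1m\sum_{i\in I(x)}\Big[\frac{\Phi_{c_i}(u_i)^2-u_i^2}2+c_iu_i\Big].$$

**Lemma 3.** *Let $V_t=\frac12\|z_t-x^*\|^2+\frac{\alpha t}2(F(x_t)-F^*)$. For all $t\in[1,T]$,*
$$\mathbb EV_t+\frac\alpha2\,\mathbb E\!\int_1^t\!D(x_v)\,dv\le\mathbb EV_1+\mathbb E\!\int_1^t\!\Big(3\theta\alpha\bar e+\theta\alpha\|\bar s\|\,\|x_v-x^*\|+\sigma^2Q(x_v,z_v)\Big)dv .$$

*Proof.* The function $t\mapsto F(x_t)$ is Lipschitz on each path. Its derivative equals $\langle\tilde\nabla F(x_t),\dot x_t\rangle$ almost everywhere, because $v\mapsto F(x_v)-\langle\tilde\nabla F(x_t),x_v\rangle$ is minimized at $v=t$. Since $\tilde\nabla F(x)=\bar s+\frac1m\sum_ig_i$, between iterations we have
$$\dot V=\frac\alpha2(F(x)-F^*)-\alpha\langle\bar s,x-x^*\rangle+\frac\alpha m\sum_i\langle g_i,z-x\rangle .$$
An iteration with index $i$ sends $z$ to $z_i'$ and changes $V$ by
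$$\tfrac12\|z_i'-x\|^2-\tfrac12\|z-x\|^2-\alpha\lambda_i\langle g_i,x-x^*\rangle .$$
Add the average of these changes to $\dot V$ and use (2). The drift of $V$ is
$$-\frac\alpha2(F(x)-F^*)-\alpha D(x)+\frac\alpha m\sum_i(1-\lambda_i)\langle g_i,x-x^*\rangle+\frac1m\sum_iY_i,\tag{8}$$
where $Y_i=\frac12\|z_i'-x\|^2-\frac12\|z-x\|^2+\alpha\langle g_i,z-x\rangle$.

Consider the first sum. Since $g_i$ is the slope of $\ell_{i,x}-\ell_i$,
$$\langle g_i,x-x^*\rangle=\big(f_i(x)-\ell_i(x)\big)+D_i(x)-e_i\ge-e_i .$$
Thus $|\langle g_i,x-x^*\rangle|\le\langle g_i,x-x^*\rangle+2e_i$. By Lemma 2 and (2), the third term of (8) is at most
$$\theta\alpha\big(F(x)-F^*+D(x)+\|\bar s\|\,\|x-x^*\|+2\bar e\big).$$

In the last term of (8), the indices in $I(x)$ contribute exactly $\sigma^2Q(x,z)$. For the other indices, $Y_i=\frac12\alpha^2\|g_i\|^2$. Lemma 1(a) gives
$$\|g_i\|\le2M+\sqrt{2LD_i(x)}+\sqrt{2Le_i}.$$
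Hence $\|g_i\|>4M$ implies $\|g_i\|^2\le16L(D_i(x)+e_i)$. By (5), these indices contribute at most $\theta\alpha(D(x)+\bar e)$. Substituting into (8), using $\theta\le1/4$, and integrating proves the lemma. ∎

Without the correction, each bracket in $Q$ would equal $c_i^2/2$, and these terms would accumulate over time. With the correction, their total is controlled as follows.

**Lemma 4.** *For all $t\in[1,T]$,*
$$\sigma^2\,\mathbb E\int_1^tQ(x_v,z_v)\,dv\le\frac1{16}\mathbb E\|x_t-x^*\|^2+\frac14\mathbb E\|z_t-x^*\|^2+3r^2 .$$

*Proof.* We use the coordinates $\zeta_t=(y_t,z_t)$ with $y_t=t^2x_t$. Between iterations, $\dot y=2tz$ and $\dot z=-\alpha\bar s$. The flow $\phi_{v,t}$ from time $v$ to time $t$ therefore preserves Lebesgue measure on $\mathbb R^{2n}$.

*Step 1: one iteration.* Give an iteration the weight $w=q_{c_i}^-(u_i)/\varphi(\Phi_{c_i}(u_i))$ if $i\in I(x)$, and $w=1$ otherwise. For measurable $\psi\ge0$, let $\mathcal K_t\psi(\zeta)$ be the average over $i$ of $w\,\psi(\zeta')$. Here $\zeta'$ is the result of an iteration from $\zeta$ at time $t$. By (3), for every measurable $h\ge0$,
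$$\int\frac{q_c^-(u)}{\varphi(\Phi_c(u))}\,h(\Phi_c(u))\,du=\int(1-c\chi(u))\,h(u)\,du .$$
The objects $g_i$, $c_i$ and $I(x)$ do not depend on $z$. We may thus apply this identity along the direction $g_i$, with the remaining coordinates fixed. This gives
$$\int\mathcal K_t\psi\,d\zeta=\int\omega_t\,\psi\,d\zeta,\qquad \omega_t(\zeta)=1-\frac1m\sum_{i\in I(x)}c_i\chi(u_i)\in[0,2].\tag{9}$$

*Step 2: the whole path.* Let $w_k$ be the weight of the iteration at time $t_k$, and put
$$W_t=\sum_{t_k\le t}\ln w_k+\int_1^t\big(1-\omega_v(\zeta_v)\big)\,dv .$$
Write $\mathbb E_\zeta$ for the expectation when $\zeta_1=\zeta$. We claim that
$$\int\mathbb E_\zeta\big[e^{W_t}\psi(\zeta_t)\big]\,d\zeta\le\int\psi\,d\zeta .\tag{10}$$
Let $\nu_t^j(\psi)$ be the left side restricted to paths with fewer than $j$ iterations up to time $t$, so that $\nu_t^0=0$. Define
$$\mathcal S_{v,t}\psi(\zeta)=\psi(\phi_{v,t}\zeta)\exp\Big(-\int_v^t\omega_{v'}(\phi_{v,v'}\zeta)\,dv'\Big).$$
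The probability of no iteration in $(v,t]$ is $e^{-(t-v)}$, which cancels the contribution of the constant $1$ in $W_t$. Splitting according to the time of the last iteration gives
$$\nu_t^{j+1}(\psi)=\int\mathcal S_{1,t}\psi\,d\zeta+\int_1^t\nu_v^j(\mathcal K_v\mathcal S_{v,t}\psi)\,dv .$$
Suppose that $\nu_v^j$ is dominated by Lebesgue measure for every $v$. Apply (9) and change variables to the endpoint of the flow. With $b_\zeta(v)=\omega_v(\phi_{v,t}^{-1}\zeta)$, we obtain
$$\nu_t^{j+1}(\psi)\le\int\psi(\zeta)\Big[e^{-\int_1^tb_\zeta}+\int_1^tb_\zeta(v)\,e^{-\int_v^tb_\zeta}\,dv\Big]d\zeta .$$
The bracket equals $1$. Induction and monotone convergence prove (10).

*Step 3: taking logarithms.* Let $\psi_1$ be the Gaussian density of $\zeta_1$, and let $\psi$ be the density of $N(t^2x^*,8t^4\sigma^2I)\otimes N(x^*,2\sigma^2I)$. By (10), $\mathbb E[e^{W_t}\psi(\zeta_t)/\psi_1(\zeta_1)]\le1$. Jensen's inequality yields
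$$\mathbb EW_t\le\mathbb E\ln\frac{\psi_1(\zeta_1)}{\psi(\zeta_t)}=\frac{\mathbb E\|x_t-x^*\|^2}{16\sigma^2}+\frac{\mathbb E\|z_t-x^*\|^2}{4\sigma^2}+n\big(\ln(4t^2)-1\big).$$
On the other hand, for $i\in I(x)$,
$$\ln w=\tfrac12\big(\Phi_{c_i}(u_i)^2-u_i^2\big)+c_iu_i-c_i\chi(u_i)-\ln Z_{c_i}.$$
In $\mathbb EW_t$, the terms $c_i\chi(u_i)$ cancel against the integral of $1-\omega_v$. Also, $\ln Z_{c_i}\le1/T$ by Lemma 2. Hence $\mathbb EW_t\ge\mathbb E\int_1^tQ\,dv-1$. Finally, $1+n(\ln(4T^2)-1)\le3n\ln T$ and $n\sigma^2\ln T=r^2$. ∎

We now combine the two lemmas. Let $\Psi^+$ be the value of $\Psi$ for the new table, with the same $A$.

**Lemma 5.** *With $B=\|\bar x-x^*\|^2+4r^2+3\theta\Psi$,*
$$\mathbb E\,F(x_T)-F^*\le\frac{4B}A,\qquad \mathbb E\,\Psi^+\le\frac{13}{16}\Psi+20B .$$

*Proof.* Let $S=\sup_{t\in[1,T]}\mathbb E\|z_t-x^*\|^2$. The point $x_t=t^{-2}(x_1+\int_1^t2vz_v\,dv)$ is a convex combination, and $x_1$ has the law of $z_1$. Thus $\mathbb E\|x_t-x^*\|^2\le S$.

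Put $\rho=\|\bar x-x^*\|^2+n\sigma^2$. By (5), $\alpha M\le\sigma/4\le\sqrt\rho/4$ and $\alpha L\le1$. Lemma 1(b) then gives
$$\mathbb EV_1\le\tfrac12\rho+\alpha M\sqrt\rho+\tfrac14\alpha L\rho\le\rho\le\|\bar x-x^*\|^2+r^2 .$$
Moreover, $\theta A\|\bar s\|\sqrt S\le S/16+4\theta^2A^2\|\bar s\|^2$. Lemmas 3 and 4 therefore imply, for all $t\in[1,T]$,
$$\frac14\mathbb E\|z_t-x^*\|^2+\frac{\alpha t}2\big(\mathbb EF(x_t)-F^*\big)+\frac\alpha2\,\mathbb E\int_1^tD(x_v)\,dv\le B+\frac S8 .$$
All terms on the left are nonnegative. Taking the supremum over $t$ gives $S\le8B$, so the right side is at most $2B$. At $t=T$, we obtain the first assertion. We also obtain
$$\alpha\,\mathbb E\sum_kD_{i_k}(x_{t_k})\le4B,\qquad \tfrac12\mathbb E\|z_1-z_T\|^2\le2S\le16B .\tag{11}$$

Each index is drawn a Poisson number of times, with mean $K/m$. By Chernoff's bound, this number lies in $[\frac{2K}{3m},\frac{3K}{2m}]$ except with probability at most $2e^{-K/(18m)}\le1/(4m)$. Thus (7) is carried out with probability at least $3/4$.

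Suppose that it is carried out. Evaluating (7) at $x^*$, and using $N_i\ge1/2$ and $\lambda^{(k)}\le2$, gives
$$A\bar e^{\,+}\le\tfrac34A\bar e+\alpha\sum_kD_{i_k}(x_{t_k}).$$
Let $g^{(k)}$ be the vector $g_{i_k}$ at time $t_k$. Since $z_T=z_1-A\bar s-\alpha\sum_k\lambda^{(k)}g^{(k)}$, the new mean slope is
$$\bar s^{\,+}=\bar s+\frac1{2K}\sum_k\lambda^{(k)}g^{(k)}=\frac12\bar s+\frac{z_1-z_T}{2A}.$$
It follows that
$$\Psi^+\le\tfrac34\Psi+\alpha\sum_kD_{i_k}(x_{t_k})+\tfrac12\|z_1-z_T\|^2 .$$
If (7) is not carried out, then $\Psi^+=\Psi$. Taking expectations and using (11) completes the proof. ∎

### 4.2. Convergence Rate Results

We run epochs $j=0,1,\dots$, passing the table from each epoch to the next. The subscript $j$ marks quantities defined by the input of epoch $j$.

#### 4.2.1. Convergence rate in the merely convex case

The table provides the computable number
$$\underline F=\frac1m\sum_i\ell_i(x_0)-R\|\bar s\| .$$
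It is the minimum of $\frac1m\sum_i\ell_i$ over a ball containing $x^*$, so $\underline F\le F^*$.

**Proposition 1.** *Let Assumption 1 hold and $0<\epsilon\le GR$. Use*
$$\bar x_j=x_0,\qquad r_j=R,\qquad A_j=1.05^{\,j}R/G,$$
*and stop after the first epoch with $A_j\ge3300R^2/\epsilon$. Let $\hat x$ be its output, and compute $\underline F$ from its input table. Then*
$$\mathbb E\,F(\hat x)-F^*\le\mathbb E\big[F(\hat x)-\underline F\big]\le\epsilon .$$
*The expected number of oracle calls is*
$$O\Big(m\ln(2m)\ln\frac{2GR}\epsilon+\frac{LR^2}\epsilon+\frac{\sqrt n\,MR}\epsilon\ln\Big(2+\frac{\sqrt n\,MR}\epsilon\Big)\Big).$$

*Proof.* Lemma 1(c) gives $\Psi_0\le2R^2$. Multiplying $A$ by $1.05$ multiplies $\Psi$ by at most $1.05^2$. Since $\frac{13}{16}+60\theta\le\frac78$, Lemma 5, applied conditionally on the earlier epochs, yields
$$\mathbb E\Psi_{j+1}\le1.05^2\big(\tfrac78\,\mathbb E\Psi_j+100R^2\big).$$
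By induction, $\mathbb E\Psi_j\le3200R^2$, and so $\mathbb EB_j\le15R^2$. For the last epoch, Lemma 5 gives $\mathbb EF(\hat x)-F^*\le60R^2/A_j$. In addition,
$$F^*-\underline F\le\bar e+2R\|\bar s\|\le(\Psi_j+R^2)/A_j .$$
Thus $\mathbb E[F(\hat x)-\underline F]\le3261R^2/A_j\le\epsilon$.

There are $O(\ln(2GR/\epsilon))$ epochs, and $\sum_jA_j=O(R^2/\epsilon)$. Summing (4), and adding $m$ calls for the initial table, gives the count. ∎

#### 4.2.2. Convergence rate in the strongly convex case

**Proposition 2.** *Let Assumption 1 hold, and suppose that $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$ and a known $\mu>0$. Use*
$$A_j=400/\mu,\qquad r_0=R+400G/\mu,\qquad r_j^2=0.9^{\,j}r_0^2 .$$
*Take $\bar x_0=x_0$, and let $\bar x_{j+1}$ be the output of epoch $j$. For $0<\epsilon\le\mu r_0^2$, stop after the first epoch with $2\mu r_j^2\le\epsilon$. Its output satisfies $\mathbb EF(\hat x)-F^*\le\epsilon$. The expected number of oracle calls is*
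$$O\Big(\Big(m\ln(2m)+\frac L\mu\Big)\ln\frac{2\mu r_0^2}\epsilon+M\sqrt{\frac n{\mu\epsilon}}\,\ln\Big(2+M\sqrt{\frac n{\mu\epsilon}}\Big)\Big).$$

*Proof.* Let $U_j=\mathbb E[\Psi_j+25\|\bar x_j-x^*\|^2]$. Lemma 1(c) gives $U_0\le25r_0^2$. By Lemma 5 and the growth condition, $\mathbb E\|\bar x_{j+1}-x^*\|^2\le\mathbb EB_j/50$. Hence
$$U_{j+1}\le\tfrac{13}{16}\,\mathbb E\Psi_j+20.5\,\mathbb EB_j\le\tfrac78U_j+82r_j^2 .$$
By induction, $U_j\le3280r_j^2$. Thus $\mathbb EB_j\le U_j/25+4r_j^2\le136r_j^2$. The expected error after epoch $j$ is then at most $4\,\mathbb EB_j/A_j\le2\mu r_j^2$.

There are $O(\ln(2\mu r_0^2/\epsilon))$ epochs. The numbers $\kappa_j$ grow geometrically up to $O(M\sqrt{n/(\mu\epsilon)})$. Summing (4) gives the count. ∎

### 4.3. Constrained problems with an unknown Hoffman constant

Consider minimizing $f$ over $X=\bigcap_{i=1}^mX_i$, where the $X_i$ are closed convex sets and the optimal value $f^*$ is attained. Let $f$ be an average of $m$ terms, which may coincide. Suppose that each term is the sum of a convex $M_0$-Lipschitz function and a convex function with $L$-Lipschitz gradient. Put
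$$H(x)=\frac1m\sum_i\operatorname{dist}(x,X_i),\qquad F_\gamma=f+\gamma H .$$
An oracle call for $F_\gamma$ evaluates one term of $f$ and projects onto one set $X_i$.

We assume that $f+\Lambda H\ge f^*$ on $\mathbb R^n$ for some finite $\Lambda\ge0$. For halfspaces, this follows from Hoffman's bound $\operatorname{dist}(x,X)\le m\beta H(x)$, as used in [19]. Indeed, let $g^*$ be a subgradient of $f$ that certifies optimality of a solution. Then $f(x)-f^*\ge-\|g^*\|\operatorname{dist}(x,X)$, so $\Lambda=m\beta\|g^*\|$ works.

**Corollary 1.** *In this setting, suppose that $\{x:f(x)\le f^*\}$ lies in the ball of known radius $R$ about $x_0$. Let $\epsilon>0$ and $0<\eta\le R$. Without knowing $\Lambda$, one can find, with probability one, a point $\hat x$ such that*
$$H(\hat x)\le\eta,\qquad -\Lambda\eta\le f(\hat x)-f^*\le\epsilon .$$
*The expected number of oracle calls is*
$$\tilde O\Big(m+\frac{LR^2}\epsilon+\sqrt n\,R\Big(\frac{M_0+\Lambda}\epsilon+\frac1\eta\Big)\Big).$$

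*Proof.* The set $\{F_\gamma\le f^*\}$ is nonempty and contained in $\{f\le f^*\}$. Hence $F_\gamma$ satisfies Assumption 1 with $M=M_0+\gamma$.

Start with $\gamma=\epsilon/\eta$. Run the method of Proposition 1 with accuracy $\epsilon/2$, and repeat independently until $F_\gamma(\hat x)-\underline F\le\epsilon$. This test costs $m$ calls, and each attempt succeeds with probability at least $1/2$ by Markov's inequality. Then $f(\hat x)+\gamma H(\hat x)\le f^*+\epsilon$. Stop if $H(\hat x)\le\eta$; otherwise double $\gamma$ and continue.

Since $(\gamma-\Lambda)H(\hat x)\le\epsilon$, the procedure stops with $\gamma\le2(\Lambda+\epsilon/\eta)$. The stated inequalities hold at that point. Summing the costs over the values of $\gamma$ proves the count. ∎

**Remark 1.** If $f$ is also $\mu$-strongly convex and $\gamma\ge\Lambda$, then the constrained solution $x^*$ minimizes $F_\gamma$. Proposition 2 gives $\mathbb E\|\hat x-x^*\|^2\le2\epsilon/\mu$ with $\tilde O(m+L/\mu+(M_0+\gamma)\sqrt{n/(\mu\epsilon)})$ expected calls.

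## 5. Lower Bound

For $M$-Lipschitz components, $m\ge2$ and $n\le m$, Proposition 1 gives accuracy $MR\sqrt n/m$ with $O(m\ln^2m)$ expected calls. For $n>m$, the stochastic subgradient method gives accuracy $O(MR/\sqrt m)$ with $m$ calls. By Markov's inequality, both guarantees hold with a fixed budget and probability $3/4$, after a change of constants.

The next result applies to every method that chooses indices and points adaptively, with unlimited memory and computation.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $d=\min\{m,n\}$, and let $P\ge1$ be an integer with $d\ge CP^3\ln m$. For every randomized method making at most $Pm$ oracle calls, there are convex $M$-Lipschitz functions $f_1,\dots,f_m$ such that $F$ has a minimizer of norm at most $R$ and, with probability at least $1/3$, the output satisfies*
$$F(\hat x)-F^*\ge\frac{MR\sqrt d}{C\,P^2\,m\sqrt{\ln m}} .$$

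The proof is in Appendix B. Thus, under the stated condition on $d$, the best accuracy attainable in polylogarithmically many passes is $MR\sqrt{\min\{m,n\}}/m$, up to logarithmic factors.

## 6. Conclusion

An average of $m$ convex Lipschitz functions can be minimized with $\tilde O(m+\sqrt n\,MR/\epsilon)$ expected subgradient evaluations, and there is a corresponding accelerated bound under strong convexity. This gives accelerated incremental methods for the Huber penalty reformulation and for distance penalties of general convex sets.

The numerical constants are large, and we make no claim about practical performance. After $P$ passes with $P$ larger than polylogarithmic, our upper bound on the error scales as $P^{-1}$ and our lower bound as $P^{-2}$. Closing this gap remains open.

## Appendix A. Proof of Lemma 2

For $h\in[0,2c]$,
$$\frac d{du}\ln\frac{q_c^-(u)}{q_c^+(u-h)}=c-h+c\big(\chi'(u-h)-\chi'(u)\big)+\frac{c^2\chi'(u-h)\,\chi(u-h)}{1-c\chi(u-h)} .$$
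Since $c|\chi|\le1/2$, the last two terms have total absolute value at most
$$2c^2/\tau+3c^2\tau\le4c^2\tau\le\theta c .$$

For $h=(1-\theta)c$, the ratio of densities is therefore nondecreasing. This implies $\int_{-\infty}^uq_c^-\le\int_{-\infty}^{u-h}q_c^+$ for all $u$, that is, $\Phi_c(u)\le u-(1-\theta)c$. For $h=(1+\theta)c$, the ratio is nonincreasing, and we get $\Phi_c(u)\ge u-(1+\theta)c$. This proves the first bound.

For the second, use $u-\chi(u)\le\max\{u-\tau,0\}$ and $\tau-c\ge1$:
$$Z_c-1\le\int_0^\infty\varphi(\tau+v)\,e^{cv}\,dv\le\frac{\varphi(\tau)}{\tau-c}\le e^{-\tau^2/2}.$$
Since $\ln Z_c\le Z_c-1$, the lemma follows. ∎

## Appendix B. Proof of Proposition 3

By scaling, take $M=5$ and $R=1$. The functions will depend only on the first $d$ coordinates, so we work in $\mathbb R^d$. Set
$$J=68P,\qquad \eta=\sqrt{\frac{72\ln m}d},\qquad p=\Big\lfloor\frac1{256J^3\eta^2}\Big\rfloor,\qquad b=\Big\lfloor\frac mp\Big\rfloor .$$
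For $C$ large enough, $p\ge1$. We also have $pJ\le d/16$, $b\ge2J$ and $pb\ge m/2$.

*Step 1: a random instance.* Draw independent vectors $v_{k,j}\sim N(0,I/d)$ for $k\in[p]$ and $j\in[J]$. Chain $k$ consists of the $J$ affine *links*
$$h_{k,1}(x)=8J\eta-\langle v_{k,1},x\rangle-3\eta,\qquad h_{k,j}(x)=\langle v_{k,j-1}-v_{k,j},x\rangle-3\eta\quad(j\ge2).$$
Fix $p$ disjoint blocks of $b$ indices. Independently for each $k$, place the links of chain $k$ at distinct uniformly random indices of block $k$. If index $i$ holds the link $h$, put
$$f_i(x)=\max\{0,\ 5(\|x\|-1),\ h(x)\}.$$
If it holds no link, omit $h$.

The singular values of a $q\times d$ matrix with independent $N(0,1/d)$ entries, $q\le d$, lie within $\sqrt{q/d}+t$ of $1$ with probability at least $1-2e^{-dt^2/2}$ [9, Theorem II.13]. Let $\mathcal A$ be the event that the matrix with rows $v_{k,j}$ has all singular values in $[\frac12,\frac32]$. Then $\Pr(\mathcal A)\ge1-2e^{-d/32}$.

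On $\mathcal A$, the links are $3$-Lipschitz and the $f_i$ are $5$-Lipschitz. There is a point $x^*$ with $\langle v_{k,j},x^*\rangle=8J\eta$ for all $k,j$ and $\|x^*\|\le16J\eta\sqrt{pJ}\le1$. Hence $F^*=F(x^*)=0$. Also, for $\|x\|>3$, every link satisfies $h(x)\le3\|x\|+1<5(\|x\|-1)$.

*Step 2: an auxiliary oracle.* Keep counters $j_k$, initially $0$. When the method queries the index holding $h_{k,j_k+1}$, increase $j_k$ by one and call this a *discovery*. Then answer the query as if all links $h_{k,j}$ with $j>j_k$ were absent. Both the true and the auxiliary oracle return the subgradient of minimal norm. Consider the run of the method against the auxiliary oracle.

In this run, each query point, and the output, is independent of the vectors $v_{k,j}$ with $j>j_k$ at the moment it is chosen. For such a vector and such a point with $\|x\|\le3$,
$$\Pr\big(|\langle v_{k,j},x\rangle|>\eta\big)\le2e^{-d\eta^2/18}=2m^{-4}.$$
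There are at most $(Pm+1)pJ\le2m^3$ such pairs. So the event $\mathcal B$ that all these inner products are at most $\eta$ in absolute value has probability at least $1-4/m$.

On $\mathcal A\cap\mathcal B$, the two oracles give the same answers. Indeed, an omitted link at the queried index has $j\ge j_k+2$. It is negative if $\|x\|\le3$, and it is strictly below $5(\|x\|-1)$ otherwise.

*Step 3: counting discoveries.* Let $\Delta$ be the total number of discoveries. The search for $h_{k,j}$ begins when $j_k=j-1$, so at most $\Delta+p$ searches begin.

Condition on all randomness except the positions of the links $h_{k,j},\dots,h_{k,J}$. The position of $h_{k,j}$ is uniform over at least $b/2$ indices, and the run does not depend on it until its discovery. Given that the search begins, it therefore ends within its first $b/4$ queries to block $k$ with probability at most $1/2$. At most $4Pm/b\le8Pp$ discoveries can take longer than this. Hence
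$$\mathbb E\Delta\le\tfrac12(\mathbb E\Delta+p)+8Pp,$$
which gives $\mathbb E\Delta\le17Pp=pJ/4$. By Markov's inequality, with probability at least $1/2$, at least $p/2$ chains end with $j_k<J$.

*Step 4: the error.* Suppose that this event occurs together with $\mathcal A\cap\mathcal B$. For $C$ large enough, the probability is at least $\frac12-\frac4m-2e^{-d/32}\ge\frac13$. If $\|\hat x\|\le3$, every unfinished chain satisfies
$$\sum_{j=1}^Jh_{k,j}(\hat x)=5J\eta-\langle v_{k,J},\hat x\rangle\ge4J\eta .$$
Consequently,
$$F(\hat x)-F^*\ge\frac{2pJ\eta}m\ge\frac1{256J^2\eta\,m}.$$
If $\|\hat x\|>3$, then $F(\hat x)>10$ and the same bound holds.

Averaging over instances yields one instance in $\mathcal A$ for which the bound holds with probability at least $1/3$. Substituting $J$ and $\eta$ completes the proof. ∎
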